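\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1} }

\begin{document}

\title{Optimal Decomposition Rates for Separable Convex Optimization\\ and the UMD Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the norms in which separable convex problems with coupling constraints can be decomposed at the rate $O(1/\varepsilon)$. Suppose that a norm $E$ bounds the contributions of the blocks and measures infeasibility, and that its dual norm bounds an optimal multiplier. Let $\beta_T(E)$ be the unconditionality (UMD) constant of $E$-valued martingales of length $T$. We give an inexact parallel algorithm whose normalized error after $T$ rounds is $O(\beta_T(E)/T)$, for any number of blocks. On $\ell_2$-sums of sufficiently many copies of $E$, which have the same constant, we prove a matching lower bound for all randomized methods with unlimited local computation and messages of polynomial length. Hence a dimension-free $O(1/\varepsilon)$ bound holds on the $\ell_2$-sums of a Banach space if and only if the space is UMD. For constraints on $d\times d$ symmetric matrices in the spectral norm we obtain $O(\varepsilon^{-1}\log d)$ rounds, and $O(\varepsilon^{-1}\log^2d)$ with an explicit regularizer. Smoothing by prox-functions loses a factor $\sqrt d$ in this setting. All bounds count rounds, not local arithmetic.
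\end{abstract}

\section{Introduction}
Resource allocation, distributed control and multistage planning lead to convex problems in which independent subsystems share a few kinds of resources. Their common form is
\begin{equation}\label{eq:primal}
\phi^{*}:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ \Big|\ x_i\in X_i\ (i=1,\dots,M),\ \ \sum_{i=1}^M(A_ix_i-b_i)=0\Big\},
\end{equation}
where $\phi_i$ is convex and possibly nonsmooth, $X_i\subset\R^{n_i}$ is convex, $A_i\in\R^{m\times n_i}$ and $b_i\in\R^m$. A decomposition method works in rounds. In each round the blocks solve local problems in parallel and report to a coordinator. The norm in which the coupling constraint should be measured comes from the application. It is the maximum norm for capacities and the spectral norm for matrix constraints. This paper asks how the number of rounds depends on that norm.

The related methods fall into three classes. The first applies subgradient or mirror steps to the dual problem. It needs a strongly convex prox-function for the multipliers only, and it takes $O(1/\varepsilon^2)$ rounds. The second uses a prox-function on each side, primal and dual, and takes $O(1/\varepsilon)$ rounds. It goes back to Nesterov \cite{Nes05,Nes05a} and Nemirovski \cite{Nem04}, and was developed for \eqref{eq:primal} in \cite{NS08,TSD11}. Our starting point is the inexact algorithm of Tran-Dinh, Necoara and Diehl \cite{TND12}, who work with Euclidean norms and remark that the prox-functions can be adapted to the sets. This adaptation has a limit. If the unit balls of a Banach space and of its dual both carry bounded strongly convex functions, the space is isomorphic to a Hilbert space \cite{Kwa72,Pis75}. The third class passes this limit in particular geometries. Sherman's area-convex regularizer \cite{She17} couples the two variables and gives the rate $O(1/\varepsilon)$, up to logarithms, for bilinear games on a box and a simplex. Jambulapati and Tian \cite{JT23} extended it to a box and a spectraplex.

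Lower bounds of order $1/\varepsilon$ were proved in the Euclidean norm by Arjevani and Shamir \cite{AS15} and by Scaman et al.\ \cite{SBB18}. They concern methods whose iterates stay in certain linear spans, and \cite{AS15} asks for multi-round bounds without such an assumption. For general norms, martingale type describes the power of mirror descent \cite{SST11}, and the UMD property describes certain adaptive regret bounds \cite{FRS17}. We know of no corresponding description of the rate $O(1/\varepsilon)$.

\head{Contribution.}
Let $E=(\R^m,\norm{\cdot})$. Suppose that $\norm{A_ix_i-b_i}\le r_i$ on $X_i$, put $r:=\sum_ir_i$, and suppose that some optimal multiplier has dual norm at most $R$.
\begin{enumerate}
\item We give an inexact decomposition algorithm whose primal-dual error after $T$ rounds is at most $16\beta_T(E)rR/T$ (Theorem \ref{th:upper}). The constant $\beta_T(E)$ is defined in \eqref{eq:umd}. Each block sends $O(m\log(2MT))$ bits per round.
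\item We prove that every method with $B$-bit replies has worst-case error at least $\beta_T(E)rR/(1152\,T)$ on the space $\ell_2^N(E)$, as soon as $N\ge N_0(E,T)\ln(2B)$ (Theorem \ref{th:lower}). Two blocks with linear objectives suffice. Since $\beta_T(\ell_2^N(E))=\beta_T(E)$, the two bounds match up to an absolute constant, for every norm and every $T$. In particular, the dimension-free rate $O(1/\varepsilon)$ on $\ell_2$-sums characterizes UMD spaces (Corollary \ref{co:umd}).
\item We obtain dimension-free $O(1/\varepsilon)$ bounds for the $\ell_p$ and Schatten $p$-norms, $1<p<\infty$. For the spectral norm on $d\times d$ symmetric matrices we obtain $O(rR\,\varepsilon^{-1}\log d)$ rounds. With replies of polynomial length, this is optimal for large $d$ when $C\le rR/\varepsilon\le d^{1/7}$ (Corollary \ref{co:spectral}). An explicit regularizer attains the bound up to one more factor $\log d$ (Theorem \ref{th:explicit}).
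\end{enumerate}

The algorithm replaces the two prox-functions by a representation of the pairing $u^Ty$ as a difference of convex functions. Kalton, Konyagin and Vesel\'y \cite{KKV08} discovered that such representations of quadratic forms are tied to the UMD property, and our Lemma \ref{le:bellman} is a finite-horizon form of one direction of their result. What we add is that these representations yield algorithms, and that no method can do better.

The following picture, which the proofs do not use, explains why martingales appear. Let the optimal multiplier be random, and let two blocks take turns announcing its conditional expectation, as in agreement protocols \cite{Aar05}. Each block is satisfied with the average of its own announcements. The two averages differ by $1/T$ times the sum of every second increment of a martingale, and the UMD constant bounds exactly such sums.

Two restrictions should be kept in mind. First, we count rounds only. Our subproblems are convex but larger than a proximal step, and for a general norm the regularizer is given by a variational formula that we do not claim to be efficiently computable. Second, the lower bound passes from $E$ to $\ell_2^N(E)$. Some growth of the dimension with $T$ is unavoidable, because cutting-plane methods converge linearly in fixed dimension.

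\head{Paper outline.}
Section \ref{sec:dual} fixes the problem class and the model. Section \ref{sec:control} introduces control functions, and Section \ref{sec:alg} builds the algorithm from them. The lower bound is proved in Section \ref{sec:lower}, and Section \ref{sec:cons} draws the consequences. Three technical proofs are placed in Appendix \ref{sec:proofs}.

\head{Notation.}
The dual norm of $\norm{\cdot}$ is $\norm{\cdot}_*$. The spaces $\ell_2^N(E)$ and $\ell_\infty^N(E)$ consist of $N$-tuples with the norms $(\sum_j\norm{u^j}^2)^{1/2}$ and $\max_j\norm{u^j}$. For $z=(u,y)$ and $z'=(u',y')$ in $\R^m\times\R^m$ we write
\[
q(z):=u^Ty,\qquad [z,z']:=u^Ty'+u'^Ty,\qquad Z:=\{(u,y)\mid\norm{u}\le1,\ \norm{y}_*\le1\}.
\]
We put $\osc F:=\sup F-\inf F$. All martingales are defined on finite probability spaces.

\section{Lagrangian dual decomposition in a general norm}\label{sec:dual}
Write $Ax-b:=\sum_i(A_ix_i-b_i)$ and $X:=X_1\times\dots\times X_M$. The dual function of \eqref{eq:primal} is
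\[
g(y):=\sum_{i=1}^Mg_i(y),\qquad g_i(y):=\min_{x_i\in X_i}\big\{\phi_i(x_i)+y^T(A_ix_i-b_i)\big\}.
\]

\begin{assumption}\label{as:A}
Each $X_i$ is nonempty, compact and convex, $\phi_i$ is convex and continuous on $X_i$, and $\norm{A_ix_i-b_i}\le r_i$ on $X_i$, where $r_i>0$. There are a feasible $x^*$ and a multiplier $y^*$ with $\phi(x^*)=g(y^*)$ and $\norm{y^*}_*\le R$, where $R>0$.
\end{assumption}

This assumption is in force throughout. It implies that $g_i$ is concave and $r_i$-Lipschitz in $\norm{\cdot}_*$. For $x\in X$ and $y\in\R^m$ we define the \emph{primal} and \emph{dual errors}
\[
e_P(x):=\phi(x)-\phi^*+2R\norm{Ax-b},\qquad e_D(y):=\phi^*-g(y)\ge0.
\]
Since $\phi(x)-\phi^*\ge-(y^*)^T(Ax-b)\ge-R\norm{Ax-b}$, we have
\begin{equation}\label{eq:errors}
R\norm{Ax-b}\le e_P(x)\qquad\text{and}\qquad|\phi(x)-\phi^*|\le e_P(x).
\end{equation}

\begin{definition}\label{de:method}
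The norm and the numbers $r_1,\dots,r_M,R$ are public, and block $i$ knows $(\phi_i,X_i,A_i,b_i)$. A \emph{$(T,B)$-method} runs for $T$ rounds. In each round the coordinator sends every block an arbitrary message, computed from the earlier replies, and every block replies with $B\ge1$ bits. After a final message from the coordinator, block $i$ outputs $\bar x_i\in X_i$ and the coordinator outputs $\bar y$. All parties have unlimited computing power and may share random bits.
\end{definition}

\section{Control functions in place of prox-functions}\label{sec:control}

\head{3.1. Control sequences.}
The algorithm depends on the norm through the following object.

\begin{definition}\label{de:control}
A \emph{control sequence} of length $T$ and size $D$ consists of convex functions $P_0,\dots,P_{2T}:Z\to\R$ such that $P_0\ge0$, $P_{2T}\le D$ and
\begin{equation}\label{eq:control}
P_{2k-1}\ge P_{2k-2}+q,\qquad P_{2k}\ge P_{2k-1}-q\qquad(k=1,\dots,T).
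\end{equation}
A \emph{control function} is a bounded $\Phi:Z\to\R$ such that $\Phi+q$ and $\Phi-q$ are both convex.
\end{definition}

From \eqref{eq:control} we get $P_{2k}\ge P_{2k-2}$. Since $|q|\le1$ on $Z$, it follows that
\begin{equation}\label{eq:Pbounds}
0\le P_{2k}\le D,\qquad -1\le P_{2k-1}\le D+1.
\end{equation}
A control function gives control sequences of every length, with size $D=1+\frac12\osc\Phi$. Indeed, take $P_{2k}:=\frac12(\Phi-q-\inf\Phi+1)$ and $P_{2k-1}:=P_{2k}+q$.

\begin{remark}\label{re:prox}
Let $p_1$ and $p_2$ be $1$-strongly convex on the unit balls of $\norm{\cdot}$ and $\norm{\cdot}_*$, each in its own norm, with oscillations $D_1$ and $D_2$. For every $\lambda>0$, the function $\lambda p_1(u)+\lambda^{-1}p_2(y)$ is a control function, because $2|u^Ty|\le\lambda\norm{u}^2+\lambda^{-1}\norm{y}_*^2$. The best $\lambda$ gives $D=1+\sqrt{D_1D_2}$, the constant familiar from smoothing. In the maximum norm on $\R^d$, randomizing one coordinate at a time shows that the mean of $p_1$ over $\{\pm1\}^d$ is at least $p_1(0)+d/2$; this is the obstacle discussed in \cite{She17}. Since always $D_2\ge1/2$, we get $\sqrt{D_1D_2}\ge\sqrt d/2$. Diagonal matrices give the same bound for the spectral norm.
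\end{remark}

\head{3.2. The UMD constants.}
Let $\beta_T(E)$ be the least $\beta$ such that
\begin{equation}\label{eq:umd}
\Ex\Big\|\sum_{t=1}^T\sigma_t(f_t-f_{t-1})\Big\|^2\le\beta^2\,\Ex\norm{f_T}^2
\end{equation}
for all $E$-valued martingales $f_1,\dots,f_T$ and all signs $\sigma_t\in\{\pm1\}$, where $f_0:=0$. Multiplying the martingale by an independent random sign shows that one may assume $\Ex f_1=0$. A Banach space is called \emph{UMD} (unconditional martingale differences) if \eqref{eq:umd} holds with one $\beta$ for all $T$; see \cite[Chapter 4]{HNVW16}. We shall use the elementary relations
\begin{equation}\label{eq:betafacts}
1\le\beta_T(E)\le2T,\qquad\beta_{2T}(E)\le3\beta_T(E),\qquad\beta_T(\ell_2^N(E))=\beta_T(E).
\end{equation}
The first follows from the triangle and Jensen inequalities. For the second, apply \eqref{eq:umd} to $(f_t)_{t\le T}$ and to $(f_{T+t}-f_T)_{t\le T}$. For the third, sum \eqref{eq:umd} over the coordinates.

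The next lemma uses Burkholder's method of extremal functions \cite{Bur81}; compare \cite{KKV08}.

\begin{lemma}\label{le:bellman}
For every $T$ there is a control sequence of length $T$ and size $\beta_{2T}(E)$.
\end{lemma}

\begin{proof}
Put $\beta:=\beta_{2T}(E)$ and $P_{2T}(u,y):=\frac\beta2(\norm{u}^2+\norm{y}_*^2)$ on $\R^m\times\R^m$. For $t<2T$ let
\begin{equation}\label{eq:bellman}
P_t(z):=\inf\ \Ex\Big[P_{2T}(z_{2T})+\sum_{s=t+1}^{2T}(-1)^sq(z_s)\Big],
\end{equation}
where the infimum is over martingales $z_s=(u_s,y_s)$, $s=t+1,\dots,2T$, with mean $z$. A random choice between two such martingales is again a martingale, so $P_t$ is convex. Constant martingales show that $P_t<+\infty$. Taking $z_t\equiv z$ in the definition of $P_{t-1}$ gives $P_{t-1}\le(-1)^tq+P_t$, which is \eqref{eq:control}.

It remains to prove $P_0\ge0$, which by \eqref{eq:control} also makes every $P_t$ finite. For $s\ge2$ the martingale property gives
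\begin{equation}\label{eq:increment}
\Ex q(z_s)-\Ex q(z_{s-1})=\Ex(u_s-u_{s-1})^T(y_s-y_{s-1})=\Ex(u_s-u_{s-1})^Ty_{2T}.
\end{equation}
Hence $\sum_{s=1}^{2T}(-1)^s\Ex q(z_s)=\Ex\,v^Ty_{2T}$ with $v:=\sum_{s\text{ even}}(u_s-u_{s-1})$. With $u_0:=0$, the vector $v$ is the average of $u_{2T}$ and $\sum_s(-1)^s(u_s-u_{s-1})$. Thus $\Ex\norm{v}^2\le\beta^2\Ex\norm{u_{2T}}^2$, and the Cauchy--Schwarz inequality yields $|\Ex\,v^Ty_{2T}|\le\Ex P_{2T}(z_{2T})$. So $P_0\ge0$. Finally we restrict all the functions to $Z$, where $P_{2T}\le\beta$.
\end{proof}

\head{3.3. Explicit control functions.}
It is enough to treat nonnegative multipliers. Let $Y_+$ be a compact convex set such that $Y_+-Y_+$ contains the dual unit ball. Let $\Phi_0$ be continuous on $\{\norm{u}\le1\}\times Y_+$, with $\Phi_0\pm q$ convex. Define
\begin{equation}\label{eq:signed}
\Phi(u,y):=\min\{\Phi_0(u,y_+)+\Phi_0(u,y_-)\mid y_\pm\in Y_+,\ y_+-y_-=y\}.
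\end{equation}
Then $\Phi\pm q$ is a partial minimum of the convex function $(\Phi_0\pm q)(u,y_+)+(\Phi_0\mp q)(u,y_-)$. So $\Phi$ is a control function, and $\osc\Phi\le2\osc\Phi_0$.

For the maximum norm, a function of Sherman's type \cite{She17} serves as $\Phi_0$. On $Y_+=\{y\ge0\mid\sum_jy_j\le1\}$ take $\Phi_0(u,y):=\sum_j(y_ju_j^2+5y_j\ln y_j)$. The $2\times2$ Hessian blocks of $\Phi_0\pm q$ have positive diagonal and determinant $10-(2u_j\pm1)^2>0$, and the oscillation is $O(\log(2m))$.

For matrices we replace the square by resolvents. Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices with the spectral norm. Then $q(U,Y)=\tr(UY)$, and $\norm{\cdot}_*$ is the nuclear norm. The proof of the following theorem is in Appendix \ref{sec:proofs}.

\begin{theorem}\label{th:explicit}
Let $d\ge2$, and let $k$ be the least even integer with $2^k\ge12d$. For $j=1,\dots,k$ put
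\[
\theta_j:=\frac{(2j-1)\pi}{2k},\qquad c_j:=\frac{\cos\theta_j}{4},\qquad\alpha_j:=\frac{4\sin\theta_j}{k\cos^2\theta_j}.
\]
For $U,Y\in\mathbb S^d$ with $\norm{U}\le1$, $Y\succeq0$ and $\tr Y\le1$, define
\[
\Phi_0(U,Y):=\sum_{j=1}^k\alpha_j\tr\big(Y(I-c_jU)^{-1}\big)+(4k+1)\tr(Y\ln Y)+\frac1d\tr(U^2).
\]
Then $\Phi_0\pm q$ are convex and $\osc\Phi_0=O(\log^2d)$.
\end{theorem}

\section{Inexact decomposition algorithm with one block step and one coordinator step}\label{sec:alg}
Fix a control sequence of length $T$ and size $D$. For block $i$ we rescale it to
\[
Z_i:=\{(u,y)\mid\norm{u}\le2r_i,\ \norm{y}_*\le2R\},\qquad P_t^i(u,y):=4r_iR\,P_t\Big(\frac u{2r_i},\frac y{2R}\Big).
\]
The functions $P^i_t$ satisfy \eqref{eq:control} on $Z_i$. For $w=(u,y)\in\R^m\times\R^m$ put
\[
W_t^i(w):=\sup_{z\in Z_i}\big\{[w,z]-P_t^i(z)\big\},\qquad|w|_i:=\max_{z\in Z_i}[w,z]=2R\norm{u}+2r_i\norm{y}_*.
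\]
Each $W^i_t$ is convex and $1$-Lipschitz in $|\cdot|_i$. By \eqref{eq:Pbounds},
\begin{equation}\label{eq:Wbounds}
|w|_i-4r_iRD\le W^i_{2k}(w)\le|w|_i,\qquad W^i_{2k-1}(w)\ge|w|_i-4r_iR(D+1).
\end{equation}
The coordinator works with the subspace of balanced contributions and common multipliers,
\[
S:=\Big\{\big((u_i,y_i)\big)_{i=1}^M\ \Big|\ \sum_iu_i=0,\ \ y_1=\dots=y_M\Big\}.
\]
On $S$ we have $\sum_iq(z_i)=0$. Moreover, $S$ is its own orthogonal complement for the form $\sum_i[z_i,z_i']$.

\head{4.1. The main iteration.}
The next lemma shows that neither the blocks nor the coordinator need to increase a common potential. Its proof is modelled on the use of Fenchel duality for monotone operators in \cite{SZ04}. We use Fenchel's theorem \cite[Theorem 31.1]{Roc70} in the following form. If a proper convex function dominates a proper concave function, and the relative interiors of their domains meet, then an affine function lies between them.

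\begin{lemma}\label{le:step}
Let $1\le k\le T$.
\begin{itemize}
\item[a)] For every $i$ and $w$ there are $\hat x\in X_i$ and $\hat y\in\R^m$ such that
\[
\phi_i(\hat x)-g_i(\hat y)+W^i_{2k-1}\big(w+(A_i\hat x-b_i,\hat y)\big)\le W^i_{2k-2}(w).
\]
\item[b)] For all $w_1,\dots,w_M$ there is $v\in S$ such that $\sum_iW^i_{2k}(w_i-v_i)\le\sum_iW^i_{2k-1}(w_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\psi(u):=\min\{\phi_i(x)\mid x\in X_i,\ A_ix-b_i=u\}$. This is a closed proper convex function whose domain lies in the ball of radius $r_i$, and $g_i(y)=\min_u\{\psi(u)+u^Ty\}$. On $Z_i$ consider the convex function
\[
F(z):=P^i_{2k-1}(z)-[w,z]+W^i_{2k-2}(w).
\]
For $z=(u,y)\in Z_i$, the definition of $W^i_{2k-2}$ and \eqref{eq:control} give
\[
F(z)\ge P^i_{2k-1}(z)-P^i_{2k-2}(z)\ge u^Ty\ge g_i(y)-\psi(u).
\]
The last expression is concave, and the relative interior of its domain meets the interior of $Z_i$. Hence there are $\hat z=(\hat u,\hat y)$ and $c\in\R$ such that
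\[
g_i(y)-\psi(u)\le[\hat z,z]+c\ \ \text{for all }z,\qquad[\hat z,z]+c\le F(z)\ \ \text{for }z\in Z_i.
\]
Since $\psi$ equals its biconjugate, the first inequality gives
\[
c\ge\sup_u\{-\psi(u)-u^T\hat y\}+\sup_y\{g_i(y)-\hat u^Ty\}=-g_i(\hat y)+\psi(\hat u).
\]
So $\psi(\hat u)$ is finite, and it equals $\phi_i(\hat x)$ for some $\hat x\in X_i$ with $A_i\hat x-b_i=\hat u$. The second inequality says that $c+W^i_{2k-1}(w+\hat z)\le W^i_{2k-2}(w)$. This proves a).

b) On $Z_1\times\dots\times Z_M$ let $F(z):=\sum_i\big(P^i_{2k}(z_i)-[w_i,z_i]+W^i_{2k-1}(w_i)\big)$. As above, $F(z)\ge-\sum_iq(z_i)$, so $F\ge0$ on $S$. The origin lies in $S$ and in the interior of the domain of $F$. Hence $F$ has an affine minorant $c-\sum_i[v_i,z_i]$ that is nonnegative on $S$. Then $c\ge0$ and $v$ is orthogonal to $S$, so $v\in S$. The minorant property says that $c+\sum_iW^i_{2k}(w_i-v_i)\le\sum_iW^i_{2k-1}(w_i)$.
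\end{proof}

\head{4.2. The algorithm and its convergence.}
The state $w_i$ records the accumulated disagreement between block $i$ and the coordinator, in contributions and in multipliers.

\begin{algorithm}[\emph{Inexact decomposition with a control sequence}]\label{alg}
\ \\
\textbf{Initialization:} Choose an accuracy $\delta\ge0$ and set $w_i^0:=0$ for all $i$.\\
\textbf{Iteration:} For $k=1,\dots,T$:
\begin{itemize}
\item[]\emph{Step 1}: In parallel, each block finds $(x_i^k,y_i^k)\in X_i\times\R^m$ minimizing, to within $\delta/M$, the convex function
\begin{equation}\label{eq:sub}
\phi_i(x_i)-g_i(y_i)+W^i_{2k-1}\big(w_i^{k-1}+(A_ix_i-b_i,y_i)\big).
\end{equation}
\item[]\emph{Step 2}: Block $i$ puts $z_i^k:=(A_ix_i^k-b_i,y_i^k)$ and sends a point $\tilde z_i^k$ with $|\tilde z_i^k-z_i^k|_i\le\delta/M$.
\item[]\emph{Step 3}: The coordinator finds $v^k=((s_i^k,\lambda^k))_{i=1}^M\in S$ minimizing $\sum_iW^i_{2k}(w_i^{k-1}+\tilde z_i^k-v_i)$ over $S$ to within $\delta$.
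\item[]\emph{Step 4}: The coordinator sends $w_i^k:=w_i^{k-1}+\tilde z_i^k-v_i^k$ to block $i$.
\end{itemize}
\textbf{Output:} $\bar x_i:=\frac1T\sum_kx_i^k$ and $\bar y:=\frac1T\sum_k\lambda^k$. \textbf{End.}
\end{algorithm}

Writing out $g_i$ and $W^i_{2k-1}$ turns \eqref{eq:sub} into a convex-concave saddle problem in the data of block $i$ alone. In the Euclidean case one may drop the restriction to $Z$ and use the functions $\frac14\norm{u\pm y}^2$. The exact iteration is then Peaceman--Rachford splitting \cite{LM79}.

\begin{theorem}\label{th:conv}
Under Assumption \ref{as:A}, the output of Algorithm \ref{alg} satisfies
\[
e_P(\bar x)+e_D(\bar y)\le\frac{4DrR}{T}+4\delta.
\]
\end{theorem}

\begin{proof}
Put $H_i^j:=\phi_i(x_i^j)-g_i(y_i^j)$ and consider the potential $\sum_{j\le k}\sum_iH_i^j+\sum_iW^i_{2k}(w_i^k)$. For $k=0$ it is at most $0$, by \eqref{eq:Wbounds}. By Lemma \ref{le:step} and the Lipschitz property of $W^i_{2k-1}$, each of Steps 1, 2 and 3 increases it by at most $\delta$.

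Let $\hat w_i^k:=\sum_{j\le k}(z_i^j-v_i^j)$, so that $|\hat w_i^k-w_i^k|_i\le k\delta/M$. With \eqref{eq:Wbounds} we obtain
\begin{equation}\label{eq:invariant}
\sum_{j=1}^k\sum_{i=1}^MH_i^j+\sum_{i=1}^M|\hat w_i^k|_i\le4DrR+4k\delta\qquad(0\le k\le T).
\end{equation}
Take $k=T$ and divide by $T$. Let $\bar y_i$ and $\bar s_i$ be the averages of $y_i^k$ and $s_i^k$. By convexity,
\[
\sum_i\Big(\phi_i(\bar x_i)-g_i(\bar y_i)+2R\norm{A_i\bar x_i-b_i-\bar s_i}+2r_i\norm{\bar y_i-\bar y}_*\Big)\le\frac{4DrR}T+4\delta.
\]
We have $\sum_i\bar s_i=0$ and $g_i(\bar y_i)\le g_i(\bar y)+r_i\norm{\bar y_i-\bar y}_*$. Hence the left-hand side is at least $\phi(\bar x)+2R\norm{A\bar x-b}-g(\bar y)=e_P(\bar x)+e_D(\bar y)$.
\end{proof}

The errors in the subproblems therefore do not accumulate: a fixed $\delta$ of order $\varepsilon$ suffices. The replies can also be kept short, as we prove in Appendix \ref{sec:proofs}.

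\begin{lemma}\label{le:bits}
If $\delta=rR/T$, Step 2 can be carried out with $\lceil2m\log_2(1+92(D+1)MT)\rceil$ bits per block.
\end{lemma}

\begin{theorem}\label{th:upper}
For every $E=(\R^m,\norm{\cdot})$ and all $M$ and $T$, there is a deterministic $(T,B)$-method with $B=O(m\log(2MT))$ which, on every problem satisfying Assumption \ref{as:A}, achieves
\[
e_P(\bar x)+e_D(\bar y)\le16\,\beta_T(E)\,\frac{rR}T.
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg} with the sequence of Lemma \ref{le:bellman} and $\delta=rR/T$. By \eqref{eq:betafacts}, $D\le3\beta_T(E)\le6T$ and $4D+4\le16\beta_T(E)$. Apply Theorem \ref{th:conv} and Lemma \ref{le:bits}.
\end{proof}

\section{A matching lower bound for all decomposition methods}\label{sec:lower}
We now turn a martingale that is nearly extremal in \eqref{eq:umd} into a hard instance of \eqref{eq:primal}. Let $z_t=(u_t,y_t)$, $t=0,\dots,\ell$, be a martingale in $\R^m\times\R^m$; its initial value may be random. We call it \emph{$2$-normalized} if $\Ex\norm{u_\ell}^2\le1$ and $\Ex\norm{y_\ell}_*^2\le1$, and \emph{$\infty$-normalized} if $z_\ell\in Z$ always. It is \emph{bounded by} $\Lambda\ge1$ if $\norm{u_\ell}\le\Lambda$ and $\norm{y_\ell}_*\le\Lambda$ always. Its \emph{alternating variation} is
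\[
V:=\sum_{t=1}^{\ell}(-1)^{t+1}\big(\Ex q(z_t)-\Ex q(z_{t-1})\big).
\]
Until Theorem \ref{th:lower}, we fix $p\in\{2,\infty\}$ and a $p$-normalized martingale, bounded by $\Lambda$, with $V>0$.

\head{5.1. From a martingale to vectors on a tree.}
We first spread the variation evenly over time.

\begin{lemma}\label{le:equal}
Let $h\ge\ell$ and $\gamma:=V/(8h)$. There is a $p$-normalized martingale $z''_0,\dots,z''_h$, bounded by $\Lambda$, with $\Ex q(z''_s)=(-1)^{s+1}\gamma$ for $s=0,\dots,h$. In particular, $\gamma\le1$.
\end{lemma}

\begin{proof}
Extend the martingale and its filtration so that they are constant for $t\le0$ and for $t\ge\ell$. Let $J$ be independent of them, uniform on $\{-n\mid -h<n\le h\}=\{-h,\dots,h-1\}$, and known at time $0$. Put $z_s':=((-1)^Ju_{s+J},y_{s+J})$ for $s=0,\dots,h$. This is a martingale. By Jensen's inequality it is $p$-normalized and bounded by $\Lambda$.

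For $1\le s\le h$, the range of $s+J$ contains $\{1,\dots,\ell\}$. Therefore
\[
\Ex q(z'_s)-\Ex q(z'_{s-1})=\frac1{2h}\sum_{t=1}^\ell(-1)^{t-s}\big(\Ex q(z_t)-\Ex q(z_{t-1})\big)=(-1)^{s+1}4\gamma.
\]
Thus $\Ex q(z_s')=\theta+(-1)^{s+1}2\gamma$ for a constant $\theta$. Since $|\Ex q(z'_s)|\le1$ for $s=0,1$, we have $|\theta|\le1$. Choose $z^\circ\in Z$ with $q(z^\circ)=-\theta$. Toss a fair coin at time $0$, and according to its outcome let $z''$ be $z'$ or the constant $z^\circ$.
\end{proof}

Consider the complete $K$-ary tree of depth $h$. For leaves $c$ and $c'$, let $c\wedge c'\in\{0,\dots,h\}$ be the depth of their last common ancestor.

\begin{lemma}\label{le:embed}
Let $K\ge5$ and $N\ge24\Lambda^4\gamma^{-2}h\ln K$. To each leaf $c$ one can assign $U(c)\in\ell_p^N(E)$ and $Y(c)$ in the dual space, both of norm at most $2$, such that
\begin{equation}\label{eq:kernel}
U(c)^TY(c')\ge\frac\gamma2\ \text{ if $c\wedge c'$ is odd},\qquad U(c)^TY(c')\le-\frac\gamma2\ \text{ if $c\wedge c'$ is even}.
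\end{equation}
\end{lemma}

\begin{proof}
Let $(\mathcal F_s)$ be the filtration of $z''$. Give the root a random atom of $\mathcal F_0$. Given the atom of a node at depth $s$, give its children independent atoms of $\mathcal F_{s+1}$, drawn from the conditional distribution. Let $(u(c),y(c))$ be the value of $z''_h$ on the atom of leaf $c$. If $c\wedge c'=s$, then $u(c)$ and $y(c')$ are independent given the atom of the last common ancestor. Hence
\[
\Ex\,u(c)^Ty(c')=\Ex q(z_s'')=(-1)^{s+1}\gamma.
\]
Take $N$ independent copies $(u^j(\cdot),y^j(\cdot))$ of this construction and put
\[
U(c):=N^{-1/p}\big(u^j(c)\big)_{j=1}^N,\qquad Y(c):=N^{-1+1/p}\big(y^j(c)\big)_{j=1}^N.
\]
By Hoeffding's inequality, \eqref{eq:kernel} fails for a given pair with probability at most $2e^{-N\gamma^2/(8\Lambda^4)}$. For $p=\infty$ the norm bounds always hold. For $p=2$ each of them fails with probability at most $e^{-18N/\Lambda^4}$. The total failure probability is at most $4K^{2h}e^{-N\gamma^2/(8\Lambda^4)}\le4K^{-h}<1$.
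\end{proof}

\head{5.2. The hard instances.}
Let $h$ be odd. In the \emph{pointer game}, every inner node of the tree is labelled with one of its children, and every leaf is labelled with a bit. Block 1 knows the labels at even depths, and block 2 knows those at odd depths. Following the pointers from the root leads to a leaf $c^*$. The coordinator has to guess the bit of $c^*$. The next lemma is a version of the pointer-chasing bound of Nisan and Wigderson \cite{NW93}. We give the proof in Appendix \ref{sec:proofs}.

\begin{lemma}\label{le:pointer}
Let $K=(10hB)^4$, and let all labels be independent and uniform. After $h$ rounds with $B$-bit replies, the coordinator guesses correctly with probability less than $2/3$.
\end{lemma}

\begin{proposition}\label{pr:lower}
There is an absolute constant $C_0$ with the following property. Let $2T\ge\ell$ and $N\ge C_0\Lambda^4V^{-2}T^3\ln(2TB)$. Consider any $(T,B)$-method on $\ell_p^N(E)$ for $M=2$ and $r_1=r_2=r/2$. Then there is a linear program satisfying Assumption \ref{as:A} on which $e_P(\bar x)\ge VrR/(576\,T)$ with probability greater than $1/3$. The same holds with $e_D(\bar y)$ in place of $e_P(\bar x)$.
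\end{proposition}

\begin{proof}
By scaling the constraints and the objective we may assume $r=4$ and $R=2$. Put $h:=2T+1\le3T$ and $K:=(10hB)^4$. If $C_0$ is large enough, Lemma \ref{le:embed} applies. Both blocks have one variable for each leaf, and
\[
X_i:=\Big\{x_i\ge0\ \Big|\ \sum_cx_{i,c}\le1\Big\},\qquad A_1x_1:=\sum_cx_{1,c}U(c),\qquad A_2x_2:=-\sum_cx_{2,c}U(c),\qquad b_i:=0.
\]
Given labels for the pointer game, let $L_1$ be the set of leaves whose path from the root follows the pointer at every inner node of even depth. Let $L_2$ be the set of leaves with bit $1$ whose path follows the pointer at every inner node of odd depth. Block $i$ knows $L_i$. Its objective $\phi_i$ is linear, with coefficient $-\gamma/2$ for $c\in L_i$ and $4$ otherwise. Note that $\phi_i\ge-\gamma/2$ on $X_i$ and that $g_i\le0$.

Suppose that the bit of $c^*$ is $1$. Then $c^*\in L_1\cap L_2$. Unit mass on $c^*$ in both blocks is feasible and has value $-\gamma=g(0)$. So $\phi^*=-\gamma$, and $y^*=0$ is optimal.

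Suppose that the bit is $0$. A leaf $c\in L_1$ can leave the path to $c^*$ only at odd depth, and $c^*\wedge c^*=h$ is odd. Thus $c\wedge c^*$ is odd for all $c\in L_1$. Since $c^*\notin L_2$, the number $c\wedge c^*$ is even for all $c\in L_2$. Put $y^*:=Y(c^*)$. By \eqref{eq:kernel} and $|U(c)^Ty^*|\le4$, all coefficients of $\phi_i(x_i)+(y^*)^TA_ix_i$ are nonnegative. So $g(y^*)=0=\phi(0)$ and $\phi^*=0$. Assumption \ref{as:A} therefore holds in both cases.

Now one more round, with one-bit replies, tells the two cases apart.
\begin{itemize}
\item Let $e_P(\bar x)<\gamma/3$. By \eqref{eq:errors}, bit $1$ implies $\phi(\bar x)<-2\gamma/3$, and hence $\phi_i(\bar x_i)<-\gamma/6$ for both $i$. Bit $0$ implies $\phi(\bar x)>-\gamma/3$, so this cannot hold for both $i$.
\item Let $e_D(\bar y)<\gamma/3$. Bit $0$ implies $g_i(\bar y)>-\gamma/3$ for both $i$. Bit $1$ implies $g(\bar y)\le-\gamma$, so this cannot hold for both $i$.
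\end{itemize}
Since $T+1\le h$, Lemma \ref{le:pointer} shows that neither error can be below $\gamma/3$ with probability at least $2/3$ on all these instances. Finally, $\gamma/3\ge V/(72T)=VrR/(576\,T)$.
\end{proof}

The instances share $X_i$, $A_i$ and $b_i$. The bound thus remains true if the method is designed for these data and only the cost vectors are private.

\begin{theorem}\label{th:lower}
For every $E=(\R^m,\norm{\cdot})$ and every $T$ there is $N_0=N_0(E,T)$ with the following property. Let $N\ge N_0\ln(2B)$, and consider any $(T,B)$-method on $\ell_2^N(E)$ for $M=2$ and $r_1=r_2=r/2$. Then there is a linear program satisfying Assumption \ref{as:A} on which
\[
e_P(\bar x)\ge\frac{\beta_T(E)}{1152}\,\frac{rR}T
\]
with probability greater than $1/3$. The same holds with $e_D(\bar y)$ in place of $e_P(\bar x)$.
\end{theorem}

\begin{proof}
Choose signs $\sigma_t$ and a martingale $f_0=0,f_1,\dots,f_T$ with $\Ex\norm{f_T}^2=1$ such that $\xi:=\sum_t\sigma_t(f_t-f_{t-1})$ satisfies $(\Ex\norm{\xi}^2)^{1/2}\ge\beta_T(E)/2$. By duality there is a random vector $\eta$ with $\Ex\norm{\eta}_*^2=1$ and $\Ex\,\xi^T\eta\ge\beta_T(E)/2$. Let $\eta_t$ be its conditional expectation at time $t$. As in \eqref{eq:increment},
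\[
\sum_{t=1}^T\sigma_t\big(\Ex f_t^T\eta_t-\Ex f_{t-1}^T\eta_{t-1}\big)=\Ex\,\xi^T\eta\ge\beta_T(E)/2.
\]
Let step $t$ of the martingale $(f_t,\eta_t)$ take place at time $2t-1$ if $\sigma_t=1$, and at time $2t$ otherwise. At the remaining times the martingale stays constant. The result is a $2$-normalized martingale of length $2T$ with $V\ge\beta_T(E)/2$. Its probability space is finite, so it is bounded by some $\Lambda=\Lambda(E,T)$. Apply Proposition \ref{pr:lower}.
\end{proof}

\section{Consequences for particular norms}\label{sec:cons}

\head{6.1. The spaces with rate $O(1/\varepsilon)$.}
Theorems \ref{th:upper} and \ref{th:lower} give an algorithmic characterization of the UMD property.

\begin{corollary}\label{co:umd}
For a real Banach space $\mathcal E$ the following are equivalent.
\begin{itemize}
\item[a)] $\mathcal E$ is UMD.
\item[b)] There is $C$ such that, for every finite-dimensional subspace $F\subset\ell_2(\mathcal E)$ and all $M$ and $T$, some deterministic $(T,B)$-method on $F$ with $B=O(\dim F\cdot\log(2MT))$ achieves $e_P+e_D\le CrR/T$.
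\item[c)] There are $C$ and $a$ such that, for every finite-dimensional subspace $F\subset\ell_2(\mathcal E)$ and every $T$, some two-block $(T,B)$-method on $F$ with $B\le(2T\dim F)^a$ achieves $e_P\le CrR/T$ with probability at least $2/3$.
\end{itemize}
In b) and c) the guarantee refers to all problems satisfying Assumption \ref{as:A}.
\end{corollary}

\begin{proof}
If \eqref{eq:umd} holds in $\mathcal E$, it holds in $\ell_2(\mathcal E)$ with the same constant. So a) implies b) by Theorem \ref{th:upper}. Clearly b) implies c). Assume c), and fix $T$ and a finite-dimensional subspace $E\subset\mathcal E$. For large $N$, the space $F=\ell_2^N(E)$ satisfies $N\ge N_0(E,T)\ln(2B)$. Theorem \ref{th:lower} then gives $\beta_T(E)\le1152\,C$. This bound does not depend on $E$ or $T$, which proves a).
\end{proof}

There are uniformly convex spaces that are not UMD \cite{Bou83}. Uniform convexity of the norm is thus not enough for the fast rate.

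\head{6.2. Lebesgue, Schatten and spectral norms.}
We use two published facts. Randrianantoanina \cite{Ran02} proved that martingale transforms by signs are bounded on $L_p$, with values in the Schatten class $S_p$, with constant $O(p^2/(p-1))$ for $1<p<\infty$. By \cite[Theorem 4.2.3]{HNVW16}, the UMD constant for the exponent $2$ is at most an absolute multiple of the UMD constant for any exponent $p$.

\begin{corollary}\label{co:spectral}
There are absolute constants $C,c>0$ such that the following hold under Assumption \ref{as:A}, with $d\ge2$.
\begin{itemize}
\item[a)] For the $\ell_p$ norm and the Schatten $p$-norm, $1<p<\infty$, in any dimension, Algorithm \ref{alg} achieves $e_P+e_D\le C\frac{p^2}{p-1}\,rR/T$.
\item[b)] On $\mathbb S^d$ it achieves $e_P+e_D\le CrR\ln d/T$. With the control function given by Theorem \ref{th:explicit} and \eqref{eq:signed}, it achieves $e_P+e_D\le CrR\ln^2d/T$.
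\item[c)] Let $T\ge\log_2d$ and $T^3\ln(2TB)\le c\sqrt d$. Every $(T,B)$-method on $\mathbb S^d$ has $e_P\ge c\,rR\ln d/T$ with probability greater than $1/3$ on some two-block instance. The same holds for $e_D$.
\end{itemize}
\end{corollary}

\begin{proof}
Part a) follows from Theorem \ref{th:upper} and the two facts, since $\ell_p$ is the diagonal of $S_p$. For $p=\max\{2,\ln d\}$, the Schatten $p$-norm is within a factor $e$ of the spectral norm. This gives the first bound in b). The second follows from Theorems \ref{th:explicit} and \ref{th:conv}.

For c), taking $c$ small ensures $d\ge4$. Let $\ell:=\lfloor\frac12\log_2d\rfloor$. Let $E$ be the space of functions on the leaves of the binary tree of depth $\ell$, with the maximum norm. Reveal a uniform leaf $J$ one level at a time. Let $(z_t)$ be the martingale with final value
\[
u_\ell:=\big((-1)^{(j\wedge J)+1}\big)_j,\qquad y_\ell:=\text{the $J$th unit vector}.
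\]
It is $\infty$-normalized, with $\Lambda=1$. Let $J$ and $J'$ share their first $t$ steps and be independent afterwards. Then $\rho_t:=(-1)^{t+1}\Ex q(z_t)$ equals $\Ex(-1)^{(J\wedge J')-t}$. Hence $\rho_\ell=1$ and $\rho_{t-1}=(1-\rho_t)/2$, so that $0\le\rho_t\le1$. It follows that $V=\sum_{t=1}^\ell(\rho_t+\rho_{t-1})\ge\ell/2$.

For small $c$, the hypotheses of Proposition \ref{pr:lower} hold with $p=\infty$ and $N=\lfloor\sqrt d\rfloor$. Since $2^\ell N\le d$, the vectors $U(\cdot)$ and $Y(\cdot)$ can be placed on the diagonals of $d\times d$ matrices. This preserves their norms and pairings, so the proof of the proposition applies in $\mathbb S^d$.
\end{proof}

Put $\kappa:=rR/\varepsilon$. If $\kappa$ exceeds an absolute constant, $\kappa\le d^{1/7}$, the replies have length polynomial in $d$, and $d$ is large, then the optimal number of rounds on $\mathbb S^d$ is $\Theta(\kappa\log d)$. For comparison, mirror ascent with the matrix entropy gives $O(\kappa^2\log d)$, and smoothing with the Frobenius norm and the matrix entropy gives $O(\kappa\sqrt{d\log d})$.

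\section{Concluding remarks}
The rate $O(1/\varepsilon)$ does not require strongly convex prox-functions. It requires only that the pairing between contributions and multipliers be a difference of two bounded convex functions. On large $\ell_2$-sums of any finite-dimensional normed space $E$, the best error that $T$ rounds of polynomial-length replies can guarantee is $\Theta(\beta_T(E)rR/T)$, and one algorithm attains it for all norms. Two computational questions remain open. We do not know an explicit control function of oscillation $O(\log d)$ for the spectral norm. We also have not studied the arithmetic cost of \eqref{eq:sub}, and we have made no numerical tests.

\appendix
\section{The details of the proofs}\label{sec:proofs}

\noindent\emph{A.1. The proof of Theorem \ref{th:explicit}.}
Put $\mathrm{Ent}(Y):=\tr(Y\ln Y)$ and $F_c(U,Y):=\tr(Y(I-cU)^{-1})$. By continuity it suffices to check convexity where $Y\succ0$. Primes denote derivatives along a line with direction $(U',Y')$.

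\smallskip
\emph{Step 1: the entropy.} Let $G$ be the symmetric solution of $GY+YG=Y'$. Work in an eigenbasis of $Y$, with eigenvalues $\lambda_a$. The logarithmic mean is at most the arithmetic mean, so
\begin{equation}\label{eq:ent}
\mathrm{Ent}''=\sum_{a,b}\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}(Y'_{ab})^2\ge\sum_{a,b}\frac{2(Y'_{ab})^2}{\lambda_a+\lambda_b}=4\tr(YG^2)\ge\norm{Y'}_*^2.
\end{equation}
Here the quotient means $1/\lambda_a$ when $\lambda_a=\lambda_b$. The last step uses $\norm{GY}_*\le\norm{GY^{1/2}}_F\norm{Y^{1/2}}_F$ and $\tr Y\le1$.

\smallskip
\emph{Step 2: $F_c+\mathrm{Ent}$ is convex for $|c|\le1/2$.} Let $Q:=(I-cU)^{-1}$, so that $0\prec Q\preceq2I$. Put $M_1:=cQ^{1/2}U'QY^{1/2}$ and $M_2:=Q^{1/2}GY^{1/2}$. Then
\[
F_c''=2c^2\tr(YQU'QU'Q)+2c\tr(Y'QU'Q)=2\norm{M_1}_F^2+4\tr(M_2^TM_1)\ge-2\norm{M_2}_F^2.
\]
Since $\norm{M_2}_F^2=\tr(YGQG)\le2\tr(YG^2)$, the claim follows from \eqref{eq:ent}.

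\smallskip
\emph{Step 3: the function $x$ as a combination of resolvents.} Let $T_k$ be the Chebyshev polynomial and $\omega(t):=T_k(4t)$. The polynomial $\omega$ is even, $|\omega(0)|=1$, and its roots are the $c_j$. Define
\[
\epsilon(x):=\frac{x\,\omega(0)}{\omega(1/x)}.
\]
This rational function vanishes at $0$, and its finite poles are simple and lie at the points $1/c_j$. As $\omega$ is even, $x-\epsilon(x)\to0$ when $x\to\infty$. Partial fractions therefore give
\begin{equation}\label{eq:fractions}
x=\sum_{j=1}^k\frac{a_j}{1-c_jx}+\epsilon(x),\qquad a_j=-\frac{\omega(0)}{c_j^2\,\omega'(c_j)}.
\end{equation}
Setting $x=0$ shows that $\sum_ja_j=0$. Since $|\omega'(c_j)|=4k/\sin\theta_j$, we have $|a_j|=\alpha_j$. Moreover $\sum_j\cos^{-2}\theta_j=-T_k''(0)/T_k(0)=k^2$, so $\sum_j\alpha_j\le4k$.

\smallskip
\emph{Step 4: the remainder.} For complex $x$ with $0<|x|\le2$ we have $|T_k(4/x)|=2^{k-1}\prod_j|4/x-\cos\theta_j|\ge2^{k-1}$. Hence $|\epsilon(x)|\le2^{2-k}\le1/(3d)$ on this disc. By Cauchy's estimates, the $n$th Taylor coefficient of $\epsilon$ has modulus at most $2^{-n}/(3d)$. Put $\Gamma(U,Y):=\tr(Y\epsilon(U))$. Using $\norm{U}\le1$, $\tr Y\le1$ and \eqref{eq:ent}, we get
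\begin{align*}
|\Gamma''|&\le\frac1{3d}\sum_{n\ge1}2^{-n}\Big(n(n-1)\norm{U'}^2+2n\norm{U'}\norm{Y'}_*\Big)
=\frac{4\norm{U'}^2+4\norm{U'}\norm{Y'}_*}{3d}\\
&\le\frac2d\norm{U'}_F^2+\norm{Y'}_*^2\le\Big(\frac1d\tr(U^2)+\mathrm{Ent}\Big)''.
\end{align*}

\emph{Step 5: conclusion.} By \eqref{eq:fractions}, $q=\sum_ja_jF_{c_j}+\Gamma$. Thus
\[
\Phi_0\pm q=\Big[\sum_j(\alpha_j\pm a_j)F_{c_j}+4k\,\mathrm{Ent}\Big]+\Big[\pm\Gamma+\frac1d\tr(U^2)+\mathrm{Ent}\Big].
\]
The coefficients $\alpha_j\pm a_j$ are nonnegative and their sum is at most $4k$. The first bracket is therefore convex by Step 2, and the second is convex by Step 4. Finally, $0\le F_{c_j}\le4/3$, $-1-\ln d\le\mathrm{Ent}\le0$ and $0\le\tr(U^2)\le d$. Hence
\[
\osc\Phi_0\le\frac{16k}3+(4k+1)(1+\ln d)+1=O(\log^2d).\tag*{$\square$}
\]

\medskip
\noindent\emph{A.2. The proof of Lemma \ref{le:bits}.}
Put $\mu:=rR(D+1)$ and $z_i^*:=(A_ix_i^*-b_i,y^*)$. Then $z^*\in S$ and $2z_i^*\in Z_i$. For every round $j$,
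\[
\phi(x^j)\ge\phi^*-(y^*)^T(Ax^j-b),\qquad\sum_ig_i(y_i^j)\le\phi^*+\sum_i(y_i^j)^T(A_ix_i^*-b_i).
\]
Hence $\sum_iH_i^j\ge-\sum_i[z_i^*,z_i^j]$. Since $\sum_i[z_i^*,v_i^j]=0$, summing over $j\le k$ gives
\[
\sum_{j\le k}\sum_iH_i^j\ge-\sum_i[z_i^*,\hat w_i^k]\ge-\frac12\sum_i|\hat w_i^k|_i.
\]
By \eqref{eq:invariant} and $k\delta\le rR$, it follows that $|\hat w_i^k|_i\le8\mu$ and $|w_i^k|_i\le9\mu$.

Consider the next round, and write $z:=z_i^{k+1}$ and $w:=w_i^k$. We have $H_i^{k+1}\ge-q(z)\ge-r_i\norm{y_i^{k+1}}_*\ge-\frac12|z|_i$. Lemma \ref{le:step} a) and \eqref{eq:Wbounds} give
\[
-\tfrac12|z|_i+|z|_i-|w|_i-4\mu\le H_i^{k+1}+W^i_{2k+1}(w+z)\le|w|_i+\delta.
\]
So $|z|_i\le46\mu$. By the usual volume bound, this ball in $\R^{2m}$ has a $(\delta/M)$-net with at most $(1+92\mu M/\delta)^{2m}=(1+92(D+1)MT)^{2m}$ points. The block sends the index of a nearest point of the net.\hfill$\square$

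\medskip
\noindent\emph{A.3. The proof of Lemma \ref{le:pointer}.}
After fixing the random bits we may assume that the method is deterministic. Each reply is then a function of the sender's labels and the earlier replies. Let $c_t$ be the node at depth $t$ on the path to $c^*$. Let $\Pi_t$ consist of $c_t$ and the replies of the first $t$ rounds. Every event $\{\Pi_t=\pi\}$ is a product of a condition on the labels of block 1 and a condition on the labels of block 2. So the two sets of labels are independent given $\Pi_t$.

Let $\Delta_t$ be the expected total variation distance between the uniform law and the law of the label of $c_t$ given $\Pi_t$. Then $\Delta_0=0$. We claim that
\begin{equation}\label{eq:drift}
\Delta_{t+1}\le\Delta_t+\Big(\frac{h(2B+\ln K)}{2K}\Big)^{1/2}\qquad(0\le t<h).
\end{equation}
By symmetry, suppose that block 1 knows the label of $c_t$. Block 2 then knows the labels of its $K$ children. Let $\Pi'$ consist of $\Pi_t$ and the reply of block 2 in round $t+1$. Let $\tau_j(\Pi')\in[0,1]$ be the distance from uniform of the law of the label of the $j$th child, given $\Pi'$.

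Passing from $\Pi'$ to $\Pi_{t+1}$ imposes conditions on the labels of block 1 only. Hence $\Delta_{t+1}=\Ex\,\tau_J(\Pi')$, where $J$ is the pointer at $c_t$. Passing from $\Pi_t$ to $\Pi'$ imposes conditions on the labels of block 2 only, so it does not change the conditional law of $J$. Therefore
\[
\Delta_{t+1}\le\Delta_t+\frac1K\sum_{j=1}^K\Ex\,\tau_j(\Pi').
\]
Relative entropy with respect to a product measure is superadditive. So the expected sum, over the $K$ children, of the relative entropies of their conditional laws from uniform is at most the mutual information between $\Pi'$ and the labels of block 2. This is at most the entropy of $\Pi'$, which is at most $(2t+1)B\ln2+t\ln K\le h(2B+\ln K)$. The inequalities of Pinsker and Jensen now give \eqref{eq:drift}.

For $K=(10hB)^4$ we have $18h^3(2B+\ln K)<K$, and hence $\Delta_h<1/6$. The coordinator's guess is a function of $\Pi_h$, so it is correct with probability at most $1/2+\Delta_h<2/3$.\hfill$\square$

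\end{document}
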